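\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\sF}{\mathsf F}
\newcommand{\bw}{\mathbf w}

\begin{document}
\title{On the Rate Region of Neutralization-Free Linear Coding in Double-Unicast Networks and Its Gap to the Sum Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the rate region of Xu, Zeng, Guan and Ho for directed acyclic double-unicast networks can be enlarged by redesigning the code at the intermediate nodes. A linear network code is called \emph{neutralization-free} if its two interference matrices have the largest ranks that its pattern of nonzero coefficients permits. The class contains routing, and random coding over a large field with any prescribed pattern. We characterize the rates achieved by this class, over all block lengths, finite fields and end-to-end codes: four buffers per node suffice, and the region is given by a linear program of linear size. Its sum rate is shown to be at least $3/5$ of the Shannon sum capacity of every such network, whereas the worst-case fraction for the original region is exactly $1/2$. In particular, the sum capacity can be approximated within a factor $5/3$ in polynomial time. We also construct networks, solved by binary scalar linear codes, on which the fraction achieved by the whole class is at most $1/\sqrt2+o(1)$.
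\end{abstract}

\section{Introduction}
In a double-unicast network, two sources send independent messages to their respective receivers over a common directed acyclic graph. Its capacity region is unknown, and Kamath, Anantharam, Tse and Wang showed that the problem is as hard as network coding with any number of sessions \cite{Kamath}. The tightest edge-cut bound is the generalized network sharing (GNS) bound, which is not always achievable \cite{Kamath,Fahim}. Serving only the user with the larger minimum cut attains at least half of the sum capacity. To our knowledge, no larger constant fraction has been guaranteed for all networks, either by a polynomial-time algorithm or relative to the GNS bound.

A linear code at the intermediate nodes turns the network into a two-user linear deterministic interference channel (IC). Xu, Zeng, Guan and Ho \cite{Xu} expressed the capacity region of this IC through ten ranks. Applying the result to random linear network coding, they obtained a region containing those they quote from \cite{Erez,Huang}. They concluded by asking for the transfer matrices to be optimized subject to the topology. Zeng, Cadambe and M\'edard \cite{Zeng} gave a heuristic for this optimization when one receiver knows the other message. Other constructions pack butterflies \cite{Traskov}, or settle the single rate pair $(1,1)$ \cite{Wang,Shenvi}.

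In this paper, we solve the optimization problem of \cite{Xu} over all linear codes in which cancellation inside the network does not lower the rank of the interference. Zero forcing at the sources and cancellation at the receivers remain unrestricted. The optimal region is a polygon that can be optimized over in polynomial time (Theorem~\ref{th:region}). We then bound the improvement that it offers. The worst-case fraction of the sum capacity rises from $1/2$ to at least $3/5$ (Theorem~\ref{th:lower}), and it cannot exceed $1/\sqrt2$ (Theorem~\ref{th:upper}). The exact constant between these two values is left open.

Several ingredients have precedents. Linear programs that combine routing with random coding appear in \cite{Lun}, and copies of a node indexed by sets of sources appear in \cite{Wu}. Here a link may also remove a source from the index, at a price that is paid by end-to-end coding. Our subspace-valued cuts are modeled on the formula for noncommutative rank \cite{Fortin}. B\'erczi, Chandrasekaran, Kir\'aly and Madan \cite{Berczi} proved that linear 3-cut, a close relative of the GNS cut, has integrality gap $\sqrt2$. From that work we borrow the use of cuts defined by two distance functions, and the triangular geometry behind the constant $\sqrt2$.

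Section~\ref{sec:model} defines the class of codes, and Section~\ref{sec:main} characterizes its rate region. The gap to the sum capacity is studied in Section~\ref{sec:gap}. Section~\ref{sec:conc} concludes, and two lemmas are proved in the appendices.

\emph{Notations}: $\mathbb F_q$ is the field with $q$ elements, $\langle\mathbf v\rangle$ is the span of $\mathbf v$, and $(x)^+=\max\{x,0\}$. An edge \emph{enters} a set of nodes if its head is in the set and its tail is not.

\section{System Model}\label{sec:model}
A network is a directed acyclic graph $G=(V,E)$ with unit-capacity edges, possibly parallel. It has four distinct terminals: the sources $S=\{s_1,s_2\}$, which have no incoming edges, and the receivers $T=\{t_1,t_2\}$, which have no outgoing edges. Receiver $t_i$ wants the message of $s_i$. Let $C(G)$ be the sum capacity under arbitrary codes with vanishing error probability.

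In a \emph{linear code} of block length $L$ over $\mathbb F_q$, each edge carries $L$ symbols. The symbols leaving $s_i$ form the input $\mathbf x_i$. Every other symbol is a linear combination of the symbols entering the tail of its edge. The symbols entering $t_j$ form the output
\[
\mathbf y_j=H_{j1}\mathbf x_1+H_{j2}\mathbf x_2 .
\]
Put $r_{ji}=\rank(H_{ji})$ and
\[
n_j=\rank\begin{bmatrix}H_{j1}&H_{j2}\end{bmatrix},\quad
m_i=\rank\begin{bmatrix}H_{1i}\\H_{2i}\end{bmatrix},\quad
M_1=\rank\begin{bmatrix}H_{11}&H_{12}\\H_{21}&0\end{bmatrix},\quad
M_2=\rank\begin{bmatrix}H_{21}&H_{22}\\0&H_{12}\end{bmatrix}.
\]
The capacity region of this IC, in symbols per block, is the set $\mathcal P$ of nonnegative pairs satisfying
\begin{align}
R_1&\le r_{11},\qquad R_2\le r_{22}\label{eq:a}\\
R_1+R_2&\le n_1+m_2-r_{12}\label{eq:b}\\
R_1+R_2&\le n_2+m_1-r_{21}\label{eq:c}\\
R_1+R_2&\le M_1+M_2-r_{12}-r_{21}\label{eq:d}\\
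2R_1+R_2&\le n_1+m_1+M_2-r_{12}-r_{21}\label{eq:e}\\
R_1+2R_2&\le n_2+m_2+M_1-r_{12}-r_{21}.\label{eq:f}
\end{align}
This is \cite[Theorem 1]{Xu}. Over any finite field it is also the region of El Gamal and Costa \cite{Gamal}, since uniform inputs maximize all the entropies in that region. We call $r_{12},r_{21}$ the \emph{cross ranks}. The other eight ranks, which occur only with positive signs, are the \emph{useful ranks}.

The \emph{support graph} of a code has the symbols as vertices, with an arc $\sigma\to\sigma'$ if $\sigma$ has a nonzero coefficient in $\sigma'$. Let $\pi_{ji}$ be its largest number of vertex-disjoint paths from $\mathbf x_i$ to $\mathbf y_j$. Always $r_{ji}\le\pi_{ji}$. The code is \emph{neutralization-free} if
\[
r_{12}=\pi_{12}\quad\text{and}\quad r_{21}=\pi_{21}.
\]
Let $\mathcal R_{\rm nf}(G)$ be the closure of the union of $\frac1L\mathcal P$ over all such codes, for all $L$ and $q$. Let $C_{\rm nf}(G)$ be its largest sum rate. We use the following standard result.

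\begin{fact}[\cite{Koetter,Ho}]\label{fact:generic}
Fix a set of permitted arcs between symbols, and draw their coefficients independently and uniformly from $\mathbb F_q$. With probability tending to $1$ as $q\to\infty$, the transfer matrix between given sets of input and output symbols has rank equal to the largest number of vertex-disjoint paths of permitted arcs between them.
\end{fact}

Hence $\mathcal R_{\rm nf}(G)$ accounts for every scheme that decides which symbols to mix and then mixes them at random over a large field. The scheme of \cite{Xu} permits all arcs.

\section{Main Results}\label{sec:main}
Replace each non-terminal node $v$ by four \emph{buffers} $v_I$, indexed by $I\subseteq\{1,2\}$. The terminals $s_i$ and $t_i$ have one buffer each, with index $\{i\}$. For every edge $e=(u,v)$ and all buffers $u_I,v_J$, introduce a \emph{link} $(e,I,J)$ from $u_I$ to $v_J$. An \emph{allocation} $\bw$ gives each link $a$ a weight $w_a\ge0$, so that the weights on each edge sum to $1$. Define
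\[
z_{12}(\bw)=\sum_{(e,I,J):\,2\in I\setminus J}w_{(e,I,J)},\qquad
z_{21}(\bw)=\sum_{(e,I,J):\,1\in I\setminus J}w_{(e,I,J)}.
\]

Let $\Lambda$ consist of the five subspaces $0$, $\sA=\langle(1,1)\rangle$, $\sB=\langle(1,0)\rangle$, $\sC=\langle(0,1)\rangle$ and $\sF=\mathbb F_q^2$. For subspaces $W,W'$ put $d(W,W')=\dim W-\dim(W\cap W')$. Each useful rank $\rho$ is given the following boundary values.
\begin{equation}\label{eq:table}
\begin{array}{c|cccccccc}
\rho&r_{11}&r_{22}&n_1&n_2&m_1&m_2&M_1&M_2\\\hline
s_1&\sA&0&\sA&\sA&\sA&0&\sA&\sB\\
s_2&0&\sA&\sA&\sA&0&\sA&\sB&\sA\\
t_1&0&\sF&0&\sF&0&0&\sC&\sB\\
t_2&\sF&0&\sF&0&0&0&\sB&\sC
\end{array}
\end{equation}
A \emph{labeling} for $\rho$ is a map $W$ from the buffers to $\Lambda$ that takes these values at the terminals and satisfies $W(v_I)\subseteq W(v_J)$ for $I\subseteq J$. Its \emph{cost} is $\sum_a w_a\,d(W(\mathrm{tail}\,a),W(\mathrm{head}\,a))$. Let $\kappa_\rho(\bw)$ be the least cost, which does not depend on $q$.

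Finally, let $\mathcal P(\bw)$ be the region \eqref{eq:a}--\eqref{eq:f} with each useful rank $\rho$ replaced by $\kappa_\rho(\bw)$, and with $r_{12},r_{21}$ replaced by $z_{12}(\bw),z_{21}(\bw)$.

\begin{theorem}\label{th:region}
For every directed acyclic double-unicast network,
\[
\mathcal R_{\rm nf}(G)=\bigcup_{\bw}\mathcal P(\bw).
\]
This region is a rational polygon. It is the projection of a system of $O(|V|+|E|)$ linear constraints in $O(|V|+|E|)$ variables, which can be written down in polynomial time.
\end{theorem}

The proof rests on a relation between ranks and labelings. A code of block length $L$ is \emph{compatible} with $\bw$ if the symbols of each edge are assigned to its links, $Lw_a$ symbols to link $a$, so that the following rule holds: a symbol leaving $v_J$ has nonzero coefficients only on symbols entering buffers $v_I$ with $I\subseteq J$.

\begin{lemma}\label{lem:rank}
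Let $L\bw$ be integral, and let $\rho$ be a useful rank.
\begin{itemize}
\item[(a)] Every compatible code has $\rho\le L\kappa_\rho(\bw)$.
\item[(b)] If all coefficients permitted by the rule are independent and uniform, then $\rho\ge L\kappa_\rho(\bw)-4|V|$ with probability tending to $1$ as $q\to\infty$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:rank}.
\end{IEEEproof}

\subsection{Achievability}
Each $\kappa_\rho$ is the minimum of finitely many integral linear forms in $\bw$, and it occurs only with a positive sign. Therefore the triples $(R_1,R_2,\bw)$ with $(R_1,R_2)\in\mathcal P(\bw)$ form a rational polytope. It suffices to treat its rational points.

Choose $L$ with $L\bw$ integral, and draw a compatible code at random. For large $q$, some outcome is neutralization-free and satisfies the eight bounds of Lemma~\ref{lem:rank}(b). Follow a support path from $\mathbf x_2$ to $\mathbf y_1$. The buffer index starts at $\{2\}$, ends at $\{1\}$, and can only grow inside a node. The path thus contains a symbol on a link with $2\in I\setminus J$. This gives $r_{12}\le Lz_{12}(\bw)$, and likewise $r_{21}\le Lz_{21}(\bw)$.

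Consequently, each bound defining $\frac1L\mathcal P$ is at least the corresponding bound of $\mathcal P(\bw)$ minus $\epsilon=12|V|/L$. It is also nonnegative, because $\mathcal P$ contains the origin. Hence $((R_1-\epsilon)^+,(R_2-\epsilon)^+)\in\frac1L\mathcal P$. Letting $L\to\infty$ proves achievability.

\subsection{Proof of the converse}
Consider any neutralization-free code, with any block length $L$ and field. For $\{i,j\}=\{1,2\}$, Menger's theorem gives a set $\mathcal K_i$ of $\pi_{ji}=r_{ji}$ symbols that meets every support path from $\mathbf x_i$ to $\mathbf y_j$.

For a symbol $\sigma$, let $I(\sigma)$ be the set of $i$ for which some support path from $\mathbf x_i$ to $\sigma$ avoids $\mathcal K_i$, except possibly at $\sigma$ itself. Put
\[
J(\sigma)=I(\sigma)\setminus\{i:\sigma\in\mathcal K_i\}.
\]
These sets have three properties.
\begin{itemize}
\item If $\sigma\to\sigma'$ is an arc, then $J(\sigma)\subseteq I(\sigma')$.
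\item If $\sigma$ leaves $s_i$, then $I(\sigma)=\{i\}$.
\item If $\sigma$ enters $t_j$, then $J(\sigma)\subseteq\{j\}$, by the choice of $\mathcal K_i$ for $i\ne j$.
\end{itemize}
In the last case, enlarge $J(\sigma)$ to $\{j\}$. No arc leaves such a symbol, so the first property is preserved.

Assign each symbol $\sigma$ on an edge $e$ to the link $(e,I(\sigma),J(\sigma))$. This defines an allocation $\bw$ with which the code is compatible. Since $i\in I(\sigma)\setminus J(\sigma)$ implies $\sigma\in\mathcal K_i$, we have $Lz_{ji}(\bw)\le r_{ji}$ for both cross ranks. By Lemma~\ref{lem:rank}(a), $\rho\le L\kappa_\rho(\bw)$ for every useful rank. Thus $\frac1L\mathcal P\subseteq\mathcal P(\bw)$. The union of the $\mathcal P(\bw)$ is closed, so the converse follows.

\subsection{Size of the linear program}
The set $\Lambda$ is a lattice under sum and intersection. The function $d(W,W')=\dim(W+W')-\dim W'$ is submodular on $\Lambda^2$, since its first term is submodular and its second is modular. It remains submodular when one argument is fixed. Every labeling costs at most $2|E|$, so each constraint $W(v_I)\subseteq W(v_J)$ can be replaced by the penalty $(2|E|+1)\,d(W(v_I),W(v_J))$. Thus $\kappa_\rho(\bw)$ is the minimum of a sum of $O(|V|+|E|)$ submodular terms, each involving at most two variables.

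Thapper and \v Zivn\'y \cite{Thapper} proved that the basic linear programming relaxation is exact for sums of submodular functions on a finite lattice. This relaxation assigns a probability distribution to each variable and to the arguments of each term, requires consistent marginals, and minimizes the expected cost. Here it has size $O(|V|+|E|)$, its constraints do not involve $\bw$, and its objective coefficients are affine in $\bw$. Its dual therefore expresses the condition $k\le\kappa_\rho(\bw)$ by linear constraints on $k$, $\bw$ and auxiliary variables. Doing this for the eight useful ranks completes the proof of Theorem~\ref{th:region}.

\section{The Gap to the Sum Capacity of Double-Unicast Networks}\label{sec:gap}
Let $k_{i-i}$ be the minimum cut from $s_i$ to $t_i$. A \emph{GNS cut} is a set of edges whose removal destroys all $s_1$--$t_1$ paths, all $s_2$--$t_2$ paths, and either all $s_2$--$t_1$ paths or all $s_1$--$t_2$ paths. Let $\Gamma(G)$ be the smaller of $k_{1-1}+k_{2-2}$ and the least size of a GNS cut. The cut-set bound and \cite[Theorem 1]{Kamath} give $C(G)\le\Gamma(G)$.

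\begin{theorem}\label{th:lower}
Every directed acyclic double-unicast network satisfies
\[
\tfrac35\,\Gamma(G)\le C_{\rm nf}(G)\le C(G)\le\Gamma(G).
\]
In particular, $C(G)$ can be approximated within a factor $5/3$ in polynomial time.
\end{theorem}

\begin{theorem}\label{th:upper}
For every integer $N\ge1$ there is a directed acyclic double-unicast network $G_N$, with $O(N^2)$ edges, such that
\[
C(G_N)=2N\qquad\text{and}\qquad C_{\rm nf}(G_N)\le\sqrt2\,N+1 .
\]
A binary scalar linear code achieves the rate pair $(N,N)$ on $G_N$.
\end{theorem}

\subsection{Proof of Theorem~\ref{th:lower}}
Only the first inequality needs proof, since Theorem~\ref{th:region} computes $C_{\rm nf}(G)$.

\subsubsection{The scheme}
We route a private part of each message and send the common parts by random coding. Let $f_i$ and $g_i$ be flows on the $s_i$--$t_i$ paths, and let $h_j$ be a flow on the paths from $S$ to $t_j$. Write $|f|$ for the value of a flow and $f(e)$ for its load on $e$. Consider the program
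\begin{equation}\label{eq:lp}
\begin{aligned}
\text{maximize}\quad&|f_1|+|f_2|+R_c\\
\text{subject to}\quad&R_c\le|g_1|+|g_2|,\qquad R_c\le|h_1|,\qquad R_c\le|h_2|,\\
&f_1(e)+f_2(e)+f(e)\le1\qquad\text{for all }e\in E,\ f\in\{g_1,g_2,h_1,h_2\}.
\end{aligned}
\end{equation}
Take a rational optimal solution, and let $L$ clear its denominators. Route $Lf_1$ and $Lf_2$. Let each remaining non-input symbol be a random combination of the remaining symbols entering its tail. By Fact~\ref{fact:generic}, for large $q$ some outcome is neutralization-free, and its random part has $r_{ii}\ge L|g_i|$ and $n_j\ge L|h_j|$.

Write $R_c=R_{1c}+R_{2c}$ with $0\le R_{ic}\le|g_i|$. The definitions of the ranks give
\[
m_i\ge\max\{r_{1i},r_{2i}\},\qquad M_j\ge\max\{n_j,\;r_{12}+r_{21}\}.
\]
For the random part, the right sides of \eqref{eq:b}--\eqref{eq:d} are therefore at least $LR_c$. Those of \eqref{eq:e} and \eqref{eq:f} are at least $L(R_c+R_{1c})$ and $L(R_c+R_{2c})$. So this part supports $(R_{1c},R_{2c})$, and $C_{\rm nf}(G)$ is at least the value of \eqref{eq:lp}.

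\subsubsection{The dual program}
Assume that $\Gamma=\Gamma(G)>0$, and give every edge the \emph{weight} $1/\Gamma$. Choose $p_1,p_2\ge0$ with $p_1+p_2=1$ and $p_i\Gamma\le k_{i-i}$. Every $s_i$--$t_i$ cut then has weight at least $p_i$, and every GNS cut has weight at least $1$. For a length function $\ell$ on the edges, put $\|\ell\|=\sum_e\ell_e/\Gamma$.

Let $\nu\Gamma$ be the value of \eqref{eq:lp}. An optimal dual solution consists of numbers $\lambda,\mu_1,\mu_2\ge0$ with sum $1$, and nonnegative length functions $\alpha_1,\alpha_2,\beta_1,\beta_2$. With $\ell=\alpha_1+\alpha_2+\beta_1+\beta_2$, it satisfies $\|\ell\|=\nu$ and the following conditions.
\begin{itemize}
\item Every $s_i$--$t_i$ path has $\ell$-length at least $1$ and $\alpha_i$-length at least $\lambda$.
\item Every path from $S$ to $t_j$ has $\beta_j$-length at least $\mu_j$.
\end{itemize}

For $0<\tau<\mu_j$, let $c_j(\tau)$ be the weight of the edges entering the set of nodes whose $\beta_j$-distance to $t_j$ is at most $\tau$. These edges separate $S$ from $t_j$, so $c_j(\tau)\ge p_j$. Each edge is counted on an interval of values of $\tau$ no longer than its $\beta_j$-length. Hence $\|\beta_j\|\ge\int_0^{\mu_j}c_j(\tau)\,d\tau$. The same argument gives $\|\alpha_i\|\ge\lambda p_i$ and $\|\ell\|\ge p_i$. Thus
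\begin{equation}\label{eq:nu}
\nu\ge\max\{p_1,p_2\},\qquad
\nu\ge\lambda+\sum_{j=1}^2\int_0^{\mu_j}c_j(\tau)\,d\tau .
\end{equation}
The GNS cuts supply an additional bound, which improves as the cut moves away from the receiver.

\begin{lemma}\label{lem:chain}
For $j\in\{1,2\}$ and $0<\tau<\mu_j$,
\[
(\lambda+\tau)\bigl(c_j(\tau)-p_j\bigr)\ge\tau p_j+(1-p_j)-\nu .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:chain}.
\end{IEEEproof}

\subsubsection{The constant}
Suppose that $\nu<3/5$. The first bound in \eqref{eq:nu} gives $2/5<p_j<3/5$. The second gives $\nu\ge\lambda+\frac25(1-\lambda)$, so $\lambda<1/3$. Put
\[
\gamma=\frac{4}{5(1+\lambda)},\qquad
\eta_j=(1+\lambda)p_j-\frac25=\frac{1+\lambda}{2}\,(2p_j-\gamma).
\]
Then $p_j<\gamma<2p_j$ and $\eta_j>\lambda p_j$. By Lemma~\ref{lem:chain},
\[
c_j(\tau)\ge\max\Bigl\{p_j,\ 2p_j-\frac{\eta_j}{\lambda+\tau}\Bigr\}.
\]
For $p_j\le x\le\gamma$, the set of $\tau$ with $c_j(\tau)\le x$ therefore has measure at most the positive number $\eta_j/(2p_j-x)-\lambda$. Integrating over $x$ yields
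\begin{align*}
\int_0^{\mu_j}(\gamma-c_j(\tau))^+\,d\tau
&\le\eta_j\ln\frac{p_j}{2p_j-\gamma}-\lambda(\gamma-p_j)\\
&\overset{(a)}{\le}\frac{(1+\lambda)p_j}{4}-\frac{3\eta_j}{10}-\lambda(\gamma-p_j),
\end{align*}
where (a) uses $\ln x\le x/2+\ln2-1\le x/2-3/10$. Since $\eta_1+\eta_2=\frac15+\lambda$, substitution in \eqref{eq:nu} gives
\[
\nu\ge\lambda+\gamma(1-\lambda)-\frac{1+\lambda}{4}+\frac3{10}\Bigl(\frac15+\lambda\Bigr)+\lambda(2\gamma-1)
=\frac{61}{100}+\frac{\lambda}{20}.
\]
This contradicts $\nu<3/5$ and proves Theorem~\ref{th:lower}.

\subsection{Proof of Theorem~\ref{th:upper}}
\subsubsection{The network and its code}
Let $K=\lceil\sqrt2\,N\rceil$, so that $N<K\le2N$. User 1 has $N$ \emph{rows} $i=K-N,\dots,K-1$, and user 2 has $N$ \emph{columns} $j=1,\dots,N$. Row $i$ crosses column $j$ exactly when $j\le i$. A crossing has four nodes $v^1_{ij},\dots,v^4_{ij}$ and the four edges
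\[
v^1_{ij}\to v^2_{ij},\qquad v^2_{ij}\to v^3_{ij},\qquad v^3_{ij}\to v^4_{ij},\qquad v^1_{ij}\to v^4_{ij}.
\]
The remaining edges are as follows.
\begin{itemize}
\item For row $i$, put $j^*=\min\{i,N\}$. Add $s_1\to v^2_{i1}$, the edges $v^4_{ij}\to v^2_{i,j+1}$ for $j<j^*$, and $v^4_{ij^*}\to t_1$. The row passes through $v^2,v^3,v^4$ at each of its crossings.
\item For column $j$, put $i^*=\max\{j,K-N\}$. Add $s_2\to v^1_{i^*j}$, the edges $v^3_{ij}\to v^1_{i+1,j}$ for $i^*\le i<K-1$, and $v^3_{K-1,j}\to t_2$. The column passes through $v^1,v^2,v^3$ at each of its crossings.
\item Add $N$ parallel edges from $s_1$ to $t_2$.
\end{itemize}
Every edge between two crossings increases $i+j$, so the graph is acyclic.

Send one message bit into each row and each column. Let $v^1$ and $v^3$ copy their input, and let $v^2$ and $v^4$ send the binary sum of their two inputs. A crossing then leaves the row bit unchanged and adds it to the column bit. Thus $t_1$ receives its $N$ bits. Receiver $t_2$ obtains the row bits over the parallel edges and subtracts them. Since $t_1$ has $N$ incoming edges and $s_2$ has $N$ outgoing edges, $C(G_N)=2N$.

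\subsubsection{The bound on neutralization-free codes}
Give each node two coordinates $0\le\phi\le\psi\le K$:
\[
\begin{array}{c|cccccc}
\text{node}&s_2&s_1,\ t_2&t_1&v^1_{ij},\ v^4_{ij}&v^2_{ij}&v^3_{ij}\\\hline
(\phi,\psi)&(0,0)&(0,K)&(K,K)&(j,i)&(j-1,i)&(j,i+1)
\end{array}
\]
For $e=(u,v)$, let $\delta_e=\max\{0,\phi(v)-\phi(u),\psi(v)-\psi(u)\}$. This equals $1$ on each shared edge $v^2_{ij}\to v^3_{ij}$, equals $i^*$ on the first edge of a column, and equals $K-j^*$ on the last edge of a row. It vanishes on all other edges. Each row and each column therefore has total length $K$. With $k=2N-K$, the number of crossings is $N^2-k(k+1)/2$. Hence
\begin{equation}\label{eq:vol}
\sum_e\delta_e=2NK-N^2+\frac{k(k+1)}2=N^2+\frac{K^2}{2}+\frac k2 .
\end{equation}

Fix any allocation $\bw$, and draw $\xi$ uniformly from $\{0,\dots,K-1\}$. Define two labelings.
\begin{itemize}
\item For $n_1$, give $v_I$ the label $\sA$ if $2\in I$ \emph{or} $\phi(v)\le\xi$, and the label $0$ otherwise. Then change the label of $t_2$ to $\sF$, which does not alter the cost.
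\item For $m_2$, give $v_I$ the label $\sA$ if $2\in I$ \emph{and} $\psi(v)\le\xi$, and the label $0$ otherwise.
\end{itemize}
Both are monotone in $I$ and agree with \eqref{eq:table}. Consider the expected sum of their costs on a link $(e,I,J)$ with $e=(u,v)$, per unit of allocated weight. If $2\notin I$, only the first labeling contributes, and it contributes at most $\delta_e/K$. If $2\in I\cap J$, only the second contributes, again at most $\delta_e/K$. If $2\in I\setminus J$, the expected sum is
\[
\frac{\phi(v)}K+1-\frac{\psi(u)}K\le1+\frac{\phi(v)-\phi(u)}K\le1+\frac{\delta_e}K .
\]
Summing over the links and using \eqref{eq:vol}, we obtain
\[
\kappa_{n_1}(\bw)+\kappa_{m_2}(\bw)-z_{12}(\bw)\le\frac{N^2}K+\frac K2+\frac k{2K}\le\sqrt2\,N+1 .
\]
By \eqref{eq:b} and Theorem~\ref{th:region}, this bounds $C_{\rm nf}(G_N)$ and proves Theorem~\ref{th:upper}.

\subsection{Comparison with Existing Results}
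The region $\mathcal R_{\rm nf}(G)$ contains both the routing region and the random coding region of \cite{Xu}. Each of the latter contains $(k_{1-1},0)$ and $(0,k_{2-2})$, and so attains at least half of the sum capacity. Time sharing between them guarantees no more.

\begin{example}
Take a butterfly with one extra edge at each terminal. Its edges are $s_i\to u_i\to v$ and $v'\to u_i'\to t_i$ for $i=1,2$, the bottleneck $v\to v'$, and the side edges $u_1\to u_2'$ and $u_2\to u_1'$. The usual binary code achieves the sum capacity $2$. The bottleneck limits routing to sum rate $1$. Under the scheme of \cite{Xu}, all four transfer matrices are nonzero scalars with high probability, so \eqref{eq:b} also gives $R_1+R_2\le1$.

Now take $L=3$, route one symbol for each user, and code the other symbols at random. The random part has $r_{11}=r_{22}=1$ and $n_1=n_2=2$, so it carries one more symbol for each user. The resulting sum rate is $4/3$.
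\end{example}

The butterfly codes of \cite{Traskov} and the alignment codes of \cite{Zeng} can cancel interference at intermediate nodes, so Theorem~\ref{th:region} does not bound them. It shows that such cancellation is necessary for any linear code that achieves a point outside $\mathcal R_{\rm nf}(G)$.

\section{Conclusion}\label{sec:conc}
We have determined the largest rate region that the interference channel approach of \cite{Xu} yields with neutralization-free linear codes. It is approached by random coding with four buffers per node, and it is described by a linear program of linear size. Over all directed acyclic double-unicast networks of positive sum capacity,
\[
\frac35\le\inf_G\frac{C_{\rm nf}(G)}{C(G)}\le\frac1{\sqrt2},
\]
while the corresponding ratio for the original region is $1/2$.

We have not determined this infimum. The guarantee of $3/5$ is also proved only for the sum rate, and the best guarantee for the whole capacity region remains open.

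\appendices
\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}
Let $P_i$ and $Q_j$ be the boundary values of $s_i$ and $t_j$ in \eqref{eq:table}. Run two copies of the code with the same coefficients, so that each symbol takes a value in $\mathbb F_q^2$. Restrict every input symbol of $s_i$ to $P_i$, and observe every output symbol of $t_j$ modulo $Q_j$. This defines a linear map $\Phi$. The dimension $D$ of its domain is the sum of $\dim P_i$ over all input symbols.

The rank of $\Phi$ is $\rho$. This is immediate for the first six columns of \eqref{eq:table}. For $M_1$, the first copy has inputs $\mathbf x_1,\mathbf x_2$ and the second has inputs $\mathbf x_1,\mathbf 0$. We observe the first copy at $t_1$ and the second at $t_2$, namely $H_{11}\mathbf x_1+H_{12}\mathbf x_2$ and $H_{21}\mathbf x_1$. The case of $M_2$ is symmetric.

For a labeling $W$ and a symbol $\sigma$, write $W^-_\sigma$ and $W^+_\sigma$ for the labels at the tail and head of its link.

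(a) Take a labeling of least cost. Process the symbols in topological order, each time restricting the domain so that the value of the current symbol $\sigma$ lies in $W^+_\sigma$. When $\sigma$ is reached, its value already lies in $W^-_\sigma$. For an input symbol this holds by definition. For any other symbol it follows from compatibility and the monotonicity of $W$. The restriction thus removes at most $d(W^-_\sigma,W^+_\sigma)$ dimensions. The final subspace lies in $\ker\Phi$ and has codimension at most $L\kappa_\rho(\bw)$.

(b) A \emph{state} assigns a vector of $\mathbb F_q^2$ to each symbol, with the inputs of $s_i$ in $P_i$ and the outputs of $t_j$ in $Q_j$. Vectors of $\ker\Phi$ correspond bijectively to states that satisfy the coding equations.

A state determines a labeling $W$ by arbitrary subspaces of $\mathbb F_q^2$. The terminals receive their boundary values. Any other buffer $v_J$ receives the span of the vectors entering the buffers $v_I$ with $I\subseteq J$. Replacing every line outside $\Lambda$ by $\sA$ preserves inclusions and does not increase $d$. Hence the cost of $W$ is at least $\kappa_\rho(\bw)$.

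Fix $W$. A state that determines $W$ can satisfy the equations only if each $\sigma$ takes a value in $W^-_\sigma\cap W^+_\sigma$. There are at most $q^{\sum_\sigma\dim(W^-_\sigma\cap W^+_\sigma)}$ such states. For any one of them, the random combination defining a non-input symbol $\sigma$ is uniform on $W^-_\sigma$, independently for different symbols. All the equations therefore hold with probability $q^{D-\sum_\sigma\dim W^-_\sigma}$, where the sum is over all symbols. The expected number of kernel vectors that determine $W$ is thus at most $q^{D-L\kappa_\rho(\bw)}$.

There are $q+3$ subspaces of $\mathbb F_q^2$ and at most $4|V|$ buffers, so
\[
\mathbb E\,|\ker\Phi|\le(q+3)^{4|V|}\,q^{D-L\kappa_\rho(\bw)}.
\]
Since $|\ker\Phi|=q^{D-\rho}$ and $L\kappa_\rho(\bw)$ is an integer, Markov's inequality gives
\[
\Pr\{\rho<L\kappa_\rho(\bw)-4|V|\}\le\frac{(q+3)^{4|V|}}{q^{4|V|+1}},
\]
which tends to $0$ as $q\to\infty$.

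\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
By symmetry, take $j=1$. Let $D_1(v)$ be the $\beta_1$-distance from $v$ to $t_1$, and let $D_2(v)$ be the $\ell$-distance from $v$ to $t_2$. Infinite distances are allowed. The dual constraints give
\[
D_1(s_1),D_1(s_2)\ge\mu_1,\qquad D_2(s_1)\ge\mu_2,\qquad D_2(s_2)\ge1 .
\]
Also, $D_i(u)\le D_i(v)+\ell_e$ for every edge $e=(u,v)$ and $i=1,2$. Put $U=\{v:D_1(v)\le\tau\}$. The edges entering $U$ have weight $c_1(\tau)$.

Divide $(-\infty,1)$ into three ranges, and define
\[
\theta(y)=\begin{cases}
y-\mu_2+\tau,&y<\mu_2,\\
\tau,&\mu_2\le y<\mu_2+\lambda+\tau,\\
y-\mu_2-\lambda,&\mu_2+\lambda+\tau\le y<1.
\end{cases}
\]
This function is nondecreasing and stays below $\mu_1$. Consider the nested sets
\[
Z_y=\{v:D_2(v)\le y\}\cup\{v:D_1(v)\le\theta(y)\}.
\]
None of them contains $s_2$. Let $X_y$ be the set of edges entering $Z_y$, except that in the middle range we omit those whose head lies in $U$. Let $\omega(y)$ be the weight of $X_y$. We bound $\int\omega(y)\,dy$ from both sides.

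\emph{Upper bound.} Fix $e=(u,v)$ and put $Y=\{y:e\in X_y\}$. The conditions $D_2(v)\le y$ and $D_1(v)\le\theta(y)$ define upward closed subsets of $(-\infty,1)$, so one of these subsets contains the other. One of the two conditions therefore holds throughout $Y$.

If the first does, then every $y\in Y$ satisfies
\[
D_2(v)\le y<D_2(u)\le D_2(v)+\ell_e .
\]
If the second does, then $Y$ misses the middle range, because there we would have $v\in U$. Moreover, every $y\in Y$ satisfies
\[
D_1(v)\le\theta(y)<D_1(u)\le D_1(v)+\ell_e ,
\]
and outside the middle range $\theta$ is injective with slope $1$. In both cases $Y$ has measure at most $\ell_e$. Summing over the edges gives $\int\omega(y)\,dy\le\nu$.

\emph{Lower bound.} In the first range, $Z_y$ contains neither source. It contains $t_2$ if $y\ge0$, in which case $\omega(y)\ge p_2$. It contains $t_1$ if $y\ge\mu_2-\tau$, in which case $\omega(y)\ge p_1$. If both conditions hold, then $X_y$ separates $S$ from $T$. It is then a GNS cut, and $\omega(y)\ge p_1+p_2$. This range contributes at least $\mu_2p_2+\tau p_1$.

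In the middle range, $U\subseteq Z_y$, so every omitted edge enters $U$. Hence $X_y$, together with the edges entering $U$, separates $s_2$ from $t_2$ and $S$ from $t_1$. This union is a GNS cut. The range therefore contributes at least $(\lambda+\tau)(1-c_1(\tau))$.

The last range has length $\mu_1-\tau$, and there $X_y$ separates $s_2$ from $t_2$. It contributes at least $(\mu_1-\tau)p_2$.

Combining the two bounds and using $\lambda+\mu_1+\mu_2=p_1+p_2=1$, we obtain
\begin{align*}
\nu&\ge\mu_2p_2+\tau p_1+(\lambda+\tau)(1-c_1(\tau))+(\mu_1-\tau)p_2\\
&=p_2+\tau p_1-(\lambda+\tau)\bigl(c_1(\tau)-p_1\bigr),
\end{align*}
which is the claim.

\end{document}
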